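# Approximation below the Width for Submodular Function Minimization with Submodular Set Covering Constraints and Precedence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a monotone submodular cost over the ideals of a partial order with $n$ elements and width $\Pi$, subject to a submodular set covering constraint, in the value oracle model. Kamiyama gave a $\Pi$-approximation algorithm. We show that any ratio $\alpha>1$ can be attained in randomized time $(\alpha/(\alpha-1))^{\Pi-1}$ times a polynomial. Up to a factor $O((\Pi/\alpha)^2)$, that exponential number of oracle calls is necessary when $\alpha\le\Pi/2$ and $n$ is large enough. For every fixed $\varepsilon>0$ we obtain the ratio $1+\varepsilon+\varepsilon\Pi/\ln n$ in deterministic polynomial time, and this order is optimal. If the covering function is integer-valued and polynomially bounded, we obtain the expected ratio $O(\sqrt{\Pi})$ in polynomial time.

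## 1 Introduction

A real-valued function $g$ on the subsets of a finite set is *submodular* when

$$g(X)+g(Y)\ge g(X\cup Y)+g(X\cap Y)$$

holds for all $X$ and $Y$. With a value oracle, such a function can be minimized in polynomial time [7, 14]. Side constraints often destroy this tractability, and one then asks how well the minimum can be approximated.

Covering constraints have received particular attention. Wolsey [17] analyzed the greedy algorithm for a linear cost and a submodular set covering constraint. Iwata and Nagano [8] treated submodular costs under vertex, edge and set covering constraints. Svitkina and Fleischer [15] showed that, on $n$ elements, even a cardinality lower bound rules out the ratio $o(\sqrt{n/\ln n})$ with polynomially many oracle calls. For a monotone submodular cost and an integer-valued covering function $\mu$, Iyer and Bilmes [9] obtained the ratio $O(\sqrt n\log n\,(1+\log\max_v\mu(\{v\})))$. Esmer, Kulik, Marx, Neuen and Sharma [3, 4] considered a linear cost and an upward-closed family given by a membership oracle. They showed that a fixed ratio $\alpha>1$ takes time $(1+(\alpha-1)^{\alpha-1}/\alpha^\alpha)^{n+o(n)}$, and that this base is optimal.

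For $0$-$1$ covering programs with precedence constraints, McCormick, Peis, Verschae and Wierz [11] gave a primal-dual algorithm whose ratio is the width $\Pi$ of the partial order (see also [13]). Kamiyama [10, Theorem 9] extended the ratio $\Pi$ to a monotone submodular cost and a submodular set covering constraint. We know of no better ratio in terms of $\Pi$. Recently, Szyfelbein and Dereniowski [16] obtained the ratio $O(\sqrt{n\log u})$ for precedence-constrained set cover with $n$ unit-cost sets and $u$ items.

This paper determines how far below $\Pi$ one can go for Kamiyama's problem in the value oracle model. Put $T=(\alpha/(\alpha-1))^{\Pi-1}$.

- **Algorithms (Theorem 6).** For every rational $\alpha>1$, the best of $\lceil 2T\rceil$ random polynomial-time trials is $\alpha$-approximate with probability at least $1/2$. In particular, the problem has an approximation scheme that is fixed-parameter tractable in the width. For every fixed $\varepsilon>0$, the ratio $\min\{\Pi,\,1+\varepsilon+\varepsilon\Pi/\ln n\}$ is attained in deterministic polynomial time.
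- **Lower bounds (Theorem 9 and Corollary 10).** If $1<\alpha\le\Pi/2$ and $n\ge4\Pi^3/(\alpha(\alpha-1))$, the ratio $\alpha$ requires at least $(\alpha/\Pi)^2T/28-1$ oracle calls, even for unit costs and disjoint chains. The best ratio for polynomially many calls is $\Theta(1+\Pi/\log n)$.
- **Integer-valued covering functions (Theorems 12 and 13).** If $\mu$ is integer-valued with maximum $u$, polynomial time suffices for the deterministic ratio $3\sqrt{\Pi(1+\ln u)}$ and for the expected ratio $O(1+\sqrt{\Pi(1+\ln u)/\ln n})$.

The base $\alpha/(\alpha-1)$ is larger than the base of [3, 4], which remains the better one for linear costs without precedence constraints. For $\alpha=2$ the two bases are $2$ and $5/4$. Our lower bound shows that the increase is unavoidable once the exponent is $\Pi$ rather than $n$.

Our algorithm splits the order into $\Pi$ chains and advances along them according to a vector of weights. Submodularity reduces the choice of weights to the problem of covering a simplex by boxes, and a uniformly random box turns out to be essentially optimal.

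Several ingredients come from earlier work. Our families of boxes play the role of the covering families of [4], and their construction block by block follows the pattern of Naor, Schulman and Srinivasan [12]. The lower bound uses the standard indistinguishability argument [3, 15]. Its hard distribution is a discrete version of the optimal input to the additive exponential noise channel of Anantharam and Verdú [1]. Section 6 uses Wolsey's greedy analysis and the sample-and-augment idea of Gupta, Kumar and Roughgarden [6].

## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$ and $x(X)=\sum_{i\in X}x(i)$. Vectors are compared coordinatewise. A set function $g$ is *monotone* if $X\subseteq Y$ implies $g(X)\le g(Y)$. We put $g(A\mid B)=g(A\cup B)-g(B)$. If $g$ is monotone and submodular, then $g(A\mid B)$ is subadditive in $A$, and

$$g(A\mid B')\le g(A'\mid B)\qquad(A\subseteq A',\ B\subseteq B').\tag{1}$$

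An instance consists of a set $N$ of $n\ge2$ elements, a partial order $\preceq$ on $N$, and monotone submodular functions $\rho,\mu\colon2^N\to\mathbb R_+$ with $\rho(\emptyset)=\mu(\emptyset)=0$ and $\mu(N)>0$. A set $X$ is an *ideal* if $i\preceq j\in X$ implies $i\in X$, and $\mathcal L$ denotes the family of ideals. The problem is

$$\begin{array}{ll}\text{Minimize}&\rho(X)\\ \text{subject to}&\mu(X)=\mu(N),\quad X\in\mathcal L.\end{array}\tag{2}$$

We fix an optimal solution $X^*$ and write $\mathrm{OPT}=\rho(X^*)$. The *width* $\Pi$ is the largest number of pairwise incomparable elements.

The functions $\rho$ and $\mu$ are given by value oracles. Oracle calls and arithmetic operations take unit time. A randomized algorithm has *ratio* $\alpha$ if, on every instance, it returns a feasible solution of cost at most $\alpha\cdot\mathrm{OPT}$ with probability at least $1/2$.

**Theorem 1** (Dilworth [2], Fulkerson [5])**.** *The set $N$ can be partitioned into $\Pi$ chains in polynomial time.*

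Fix such chains $C_1,\dots,C_\Pi$. A *prefix* of a chain consists of its $k$ least elements, for some $k\ge0$. An ideal meets every chain in a prefix. In particular, $X_j^*:=X^*\cap C_j$ is a prefix of $C_j$.

Let $\mathord\downarrow X$ be the smallest ideal containing $X$, and define $f(X)=\rho(\mathord\downarrow X)$. The next lemma allows us to ignore the relations between different chains.

**Lemma 2.** *The function $f$ is monotone and submodular, and it agrees with $\rho$ on $\mathcal L$. If $\mu(Y)=\mu(N)$, then $\mathord\downarrow Y$ is a feasible solution of cost $f(Y)$.*

*Proof.* Submodularity follows from that of $\rho$, its monotonicity, and the relations $\mathord\downarrow(X\cup Y)=\mathord\downarrow X\cup\mathord\downarrow Y$ and $\mathord\downarrow(X\cap Y)\subseteq\mathord\downarrow X\cap\mathord\downarrow Y$. The other claims follow from the monotonicity of $\rho$ and $\mu$. □

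## 3 Algorithm

The basic routine receives distinct chains $D_1,\dots,D_d$ among $C_1,\dots,C_\Pi$ and a positive vector $b\in\mathbb R^d$. We write $D_{<j}=D_1\cup\dots\cup D_{j-1}$.

**Algorithm 1**

**Step 1:** Put $Y_0:=\emptyset$ and $t:=0$.

**Step 2:** If $Y_t=D_1\cup\dots\cup D_d$, return the sequence $Y_0,\dots,Y_t$.

**Step 3:** Extend one chain as follows.

**(3-a)** For each $j$ with $D_j\not\subseteq Y_t$, let $P_j$ be the shortest prefix of $D_j$ not contained in $Y_t$, and compute the key
$$\kappa_j:=\frac{f(P_j\mid Y_t\cap D_{<j})}{b(j)}.$$

**(3-b)** Select an index $j$ of smallest key and put $Y_{t+1}:=Y_t\cup P_j$.

**(3-c)** Increase $t$ by one and repeat Step 2.

**End of Algorithm**

Note that the key charges the whole prefix $P_j$ and conditions only on the earlier chains. Every $Y_t$ meets every $D_j$ in a prefix, and each iteration adds one element. The routine evaluates $\rho$ at most $2nd$ times and never evaluates $\mu$.

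The main algorithm receives a finite list $B$ of positive vectors in $\mathbb R^\Pi$.

**Algorithm 2**

**Step 1:** For each $b\in B$, run Algorithm 1 on $C_1,\dots,C_\Pi$ and $b$. Find by binary search the least $t$ with $\mu(Y_t)=\mu(N)$, and record $\mathord\downarrow Y_t$.

**Step 2:** Return a recorded set of least cost.

**End of Algorithm**

The output is feasible by Lemma 2. Each member of $B$ takes polynomial time and $O(\log n)$ evaluations of $\mu$.

It remains to choose $B$. Let $\Delta_d=\{m\in\mathbb R_+^d: m([d])\le1\}$. A finite set $B$ of positive vectors in $\mathbb R^d$ is a *$(d,\alpha)$-family* if

- $b([d])\le\alpha$ for every $b\in B$, and
- for every $m\in\Delta_d$, some $b\in B$ satisfies $b\ge m$.

We also use random vectors. For a rational $\alpha>1$, define

$$T(d,\alpha)=\Big(\frac{\alpha}{\alpha-1}\Big)^{d-1},\qquad M=\Big\lceil\frac{2d^2}{\alpha-1}\Big\rceil.$$

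Draw $a$ uniformly from the vectors in $\mathbb Z_+^d$ with $a([d])=M$. This amounts to drawing a $(d-1)$-element subset of $[M+d-1]$. Then put

$$b(j)=\frac{\alpha\,(a(j)+1)}{M+d}\qquad(j\in[d]).\tag{3}$$

This vector is positive and satisfies $b([d])=\alpha$.

## 4 Analysis

Consider a set $X\subseteq D_1\cup\dots\cup D_d$ that meets every $D_j$ in a prefix. Since the numbers $f(X\cap D_j\mid X\cap D_{<j})$ are non-negative and sum to $f(X)$, there is a vector $m_X\in\Delta_d$ with

$$f(X\cap D_j\mid X\cap D_{<j})=m_X(j)\,f(X)\qquad(j\in[d]).$$

If $f(X)=0$, we take $m_X=0$.

**Lemma 3.** *Suppose that $b\ge m_X$. The first set $Y_t$ of Algorithm 1 that contains $X$ satisfies $f(Y_t)\le b([d])\,f(X)$.*

*Proof.* We first show that every key selected before $Y_t$ is reached is at most $f(X)$. Let $s<t$, and let $j$ be the least index with $X\cap D_j\not\subseteq Y_s$. Since $X\cap D_j$ is a prefix, the set $P_j$ of this iteration is contained in it. The choice of $j$ gives $X\cap D_{<j}\subseteq Y_s\cap D_{<j}$. Hence, by (1),

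$$\kappa_j\le\frac{f(X\cap D_j\mid X\cap D_{<j})}{b(j)}=\frac{m_X(j)\,f(X)}{b(j)}\le f(X).$$

The selected key is no larger than $\kappa_j$.

Now take any $j$ with $Y_t\cap D_j\ne\emptyset$, and let $s<t$ be the last iteration in which $j$ was selected. In that iteration $P_j=Y_t\cap D_j$. By (1) and the bound on the keys,

$$f(Y_t\cap D_j\mid Y_t\cap D_{<j})\le f(P_j\mid Y_s\cap D_{<j})\le b(j)\,f(X).$$

If $Y_t\cap D_j=\emptyset$, the left-hand side is zero. Summed over all $j$, the left-hand sides telescope to $f(Y_t)$. □

The next two lemmas supply vectors that dominate $m_X$ without knowledge of $X$.

**Lemma 4.** *For every $m\in\Delta_d$, the random vector (3) satisfies $\Pr[b\ge m]\ge1/(2T(d,\alpha))$. Moreover, there is a $(d,\alpha)$-family of rational vectors with at most $2d\,T(d,\alpha)\ln(M+1)+1$ members.*

*Proof.* Put $l(j)=\lfloor m(j)(M+d)/\alpha\rfloor$ and $\ell=l([d])$. Then $a\ge l$ implies $b\ge m$. We have $\ell\le(M+d)/\alpha$ and $(\alpha-1)M\ge2d^2$, so

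$$1-\frac{\ell}{M}\ge\frac{\alpha-1}{\alpha}\Big(1-\frac{d}{(\alpha-1)M}\Big)\ge\frac{\alpha-1}{\alpha}\Big(1-\frac1{2d}\Big)>0.$$

Counting the possible vectors $a-l$ gives

$$\Pr[a\ge l]=\frac{\binom{M-\ell+d-1}{d-1}}{\binom{M+d-1}{d-1}}=\prod_{i=1}^{d-1}\frac{M-\ell+i}{M+i}\ge\Big(1-\frac\ell M\Big)^{d-1}\ge\frac1{2T(d,\alpha)}.$$

At most $(M+1)^d$ vectors $l$ arise in this way. Draw $\lfloor2d\,T(d,\alpha)\ln(M+1)\rfloor+1$ independent vectors $a$. For a given $l$, the probability that none of them dominates $l$ is less than $(M+1)^{-d}$. By the union bound, some outcome yields a $(d,\alpha)$-family. □

**Lemma 5.** *Fix $\varepsilon>0$.*

**(1)** *For fixed $\alpha>1$, a $(d,\alpha)$-family can be listed deterministically in time $O((\alpha/(\alpha-1)+\varepsilon)^d)$.*

**(2)** *For $d\le n$, a $(d,\,1+\varepsilon+\varepsilon d/\ln n)$-family can be listed deterministically in time polynomial in $n$.*

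*Proof.* (1) Choose a rational $\beta\in(1,\alpha)$ with $\beta/(\beta-1)<\alpha/(\alpha-1)+\varepsilon$, and a positive integer $h$ with $\beta(1+1/h)\le\alpha$. By Lemma 4, for a large enough constant $k$ there is a $(k,\beta)$-family $G$ such that

$$\theta:=\big(e(h+1)|G|\big)^{1/k}<\frac{\alpha}{\alpha-1}+\varepsilon.$$

The family $G$ does not depend on $d$.

Put $r=\lceil d/k\rceil$ and divide $[kr]$ into $r$ blocks of size $k$. For every $u\in\mathbb Z_+^r$ with $u([r])\le hr$ and all $g_1,\dots,g_r\in G$, list the vector whose $i$-th block is

$$\frac{u(i)+1}{hr}\,g_i.$$

Its coordinates sum to at most $\beta(1+1/h)\le\alpha$.

Given $m\in\Delta_{kr}$, let $s_i$ be the sum of its $i$-th block, and take $u(i)=\lfloor hrs_i\rfloor$. The $i$-th block of $m$, divided by $(u(i)+1)/(hr)$, lies in $\Delta_k$ and is dominated by some $g_i\in G$. So the list is a $(kr,\alpha)$-family, and its restriction to the first $d$ coordinates is a $(d,\alpha)$-family. Its length is

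$$\binom{hr+r}{r}|G|^r\le\big(e(h+1)|G|\big)^r\le\theta^{d+k}.$$

The strict inequality for $\theta$ absorbs the polynomial time spent on each member.

(2) Take an integer $q$ with $(1+1/\varepsilon)\ln n\le q=O(\log n)$. Part (1) lists a $(q,1+\varepsilon)$-family in time polynomial in $n$. Divide $[d]$ into $q$ groups, possibly empty, of size at most $\lceil d/q\rceil$. For each member $g$ of the family, define $b(j)=g(i)$, where $i$ is the group of $j$.

The group sums of any $m\in\Delta_d$ form a vector in $\Delta_q$. If $g$ dominates that vector, then $b\ge m$. Finally,

$$b([d])\le\lceil d/q\rceil(1+\varepsilon)\le1+\varepsilon+\varepsilon d/\ln n.\qquad\square$$

Combining these lemmas gives our main theorem.

**Theorem 6.** *The following statements hold for the problem (2).*

**(1)** *For every rational $\alpha>1$, Algorithm 2 with $\lceil2T(\Pi,\alpha)\rceil$ independent vectors (3) has ratio $\alpha$. Its running time is $T(\Pi,\alpha)$ times a polynomial in $n$ and the encoding length of $\alpha$, and it evaluates $\mu$ only $O(T(\Pi,\alpha)\log n)$ times.*

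**(2)** *For fixed $\alpha>1$ and $\varepsilon>0$, the ratio $\alpha$ is attained in deterministic time $(\alpha/(\alpha-1)+\varepsilon)^\Pi\,n^{O(1)}$.*

**(3)** *For fixed $\varepsilon>0$, the ratio $\min\{\Pi,\ 1+\varepsilon+\varepsilon\Pi/\ln n\}$ is attained in deterministic polynomial time.*

*Proof.* Suppose that some $b\in B$ dominates $m_{X^*}$. By Lemma 3, one of the sets $Y_t$ for this $b$ contains $X^*$ and satisfies $f(Y_t)\le b([\Pi])\,\mathrm{OPT}$. As $\mu(Y_t)=\mu(N)$, the binary search stops at a subset of $Y_t$. Thus the output costs at most $b([\Pi])\,\mathrm{OPT}$.

For (1), Lemma 4 shows that such a $b$ is drawn with probability at least $1-1/e$. For (2), use the family of Lemma 5(1). For (3), use the family of Lemma 5(2) together with the all-ones vector, which by itself is a $(\Pi,\Pi)$-family. □

The all-ones vector alone therefore recovers the ratio of [10]. The proof uses only the monotonicity of $\mu$, so Theorem 6 holds for any upward-closed constraint given by a membership oracle.

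## 5 Lower Bound

In this section $N$ is a union of $\Pi$ chains with no relations between them, and $\rho(Y)=|Y|$. Only the evaluations of $\mu$ are counted.

**Lemma 7.** *Let $\alpha>1$, and let $X$ be a random ideal of fixed size $K\ge1$. Suppose that $\Pr[X\subseteq Y]\le\eta$ for every $Y\subseteq N$ with $|Y|\le\alpha K$. Then an algorithm of ratio $\alpha$ that evaluates $\mu$ at most $Q$ times satisfies $(Q+1)\eta\ge1/2$.*

*Proof.* Define

$$\mu_X(Y)=\begin{cases}1&\text{if }X\subseteq Y\text{ or }|Y|>\alpha K,\\ 1-2^{-|Y|}&\text{otherwise.}\end{cases}$$

This function is monotone, $\mu_X(\emptyset)=0$ and $\mu_X(N)=1$. Put $r=1-\mu_X$. For $v\notin Y$ we have $r(Y\cup\{v\})\le r(Y)/2$. So for distinct $v,v'\notin Y$,

$$r(Y\cup\{v\})+r(Y\cup\{v'\})\le r(Y)\le r(Y)+r(Y\cup\{v,v'\}),$$

and $\mu_X$ is submodular. The optimum is $K$, and every $\alpha$-approximate solution has size at most $\alpha K$ and contains $X$.

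Fix the random choices of the algorithm. Answer its calls, up to $Q$ of them, by $1$ if $|Y|>\alpha K$ and by $1-2^{-|Y|}$ otherwise. The queried sets and the output, if any, form a list of at most $Q+1$ sets that does not depend on $X$. Unless some listed set of size at most $\alpha K$ contains $X$, the algorithm behaves in the same way on $\mu_X$ and fails. Its success probability, averaged over $X$ and its random choices, is therefore at most $(Q+1)\eta$. □

We now choose how many elements $X$ takes from each chain.

**Lemma 8.** *Let $1<\alpha\le\Pi/2$ and $R=4\Pi^2/(\alpha(\alpha-1))$. There are an integer $K$ with $1\le K\le R$ and a random vector $m\in\mathbb Z_+^\Pi$ with $m([\Pi])=K$ such that*

$$\Pr[m\le y]\le\frac{14\,(\Pi/\alpha)^2}{T(\Pi,\alpha)}$$

*for every $y\in\mathbb Z_+^\Pi$ with $y([\Pi])\le\alpha K$.*

*Proof.* Put $\delta=1/\Pi$, $x=e^\delta$, $\zeta=x^{-\alpha}$ and $u=x\zeta<1$. Define $w(0)=1$ and $w(i)=x^i-x^{i-1}$ for $i\ge1$. Then

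$$\sum_{i=0}^kw(i)=x^k,\qquad\sum_{i\ge0}w(i)\zeta^i=\frac1p,\quad\text{where }p=\frac{1-u}{1-\zeta}.$$

Let the coordinates of $m$ be independent, with $\Pr[m(j)=i]=p\,w(i)\zeta^i$. We condition on their sum at the end.

For all $K$ and $y$ with $y([\Pi])\le\alpha K$,

$$\Pr\big[m\le y,\ m([\Pi])=K\big]\le p^\Pi\zeta^K\prod_{j=1}^\Pi\sum_{i=0}^{y(j)}w(i)=p^\Pi x^{\,y([\Pi])-\alpha K}\le p^\Pi.\tag{4}$$

The function $\sinh(t)/t$ is increasing and at least $1$ for $t>0$. Therefore

$$p=e^{\delta/2}\,\frac{\sinh((\alpha-1)\delta/2)}{\sinh(\alpha\delta/2)}\le e^{\delta/2}\,\frac{\alpha-1}{\alpha}$$

and

$$\mathrm E[m(j)]=\frac{u-\zeta}{(1-u)(1-\zeta)}=\frac{\sinh(\delta/2)}{2\sinh((\alpha-1)\delta/2)\sinh(\alpha\delta/2)}\le\frac1{\alpha(\alpha-1)\delta}.$$

The second bound gives $\mathrm E[m([\Pi])]\le R/4$, so $\Pr[m([\Pi])>R]\le1/4$. The first gives

$$\Pr[m=0]=p^\Pi\le e^{1/2-\Pi/\alpha}\le e^{-3/2}<1/4.$$

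Consequently, some integer $K$ with $1\le K\le R$ has $\Pr[m([\Pi])=K]\ge1/(2R)$. Condition on this event. By (4), the conditional probability of $m\le y$ is at most

$$2Rp^\Pi\le2\sqrt e\,R\Big(\frac{\alpha-1}{\alpha}\Big)^\Pi=\frac{8\sqrt e\,(\Pi/\alpha)^2}{T(\Pi,\alpha)},$$

and $8\sqrt e<14$. □

**Theorem 9.** *Let $1<\alpha\le\Pi/2$ and $n\ge4\Pi^3/(\alpha(\alpha-1))$. If a randomized algorithm has ratio $\alpha$ on the instances with $n$ elements and width $\Pi$, and evaluates $\mu$ at most $Q$ times, then*

$$Q+1\ge\frac1{28}\Big(\frac\alpha\Pi\Big)^2\Big(\frac{\alpha}{\alpha-1}\Big)^{\Pi-1}.$$

*This holds even for unit costs and disjoint chains.*

*Proof.* Since $n\ge\Pi R$, we can give every chain at least $\lfloor R\rfloor$ elements. Take $K$ and $m$ from Lemma 8, and let $X$ consist of the $m(j)$ least elements of $C_j$ for each $j$. If $X\subseteq Y$, then $m\le y$ for the vector $y(j)=|Y\cap C_j|$. Lemma 7 therefore applies with $\eta=14(\Pi/\alpha)^2/T(\Pi,\alpha)$. □

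In this range, Theorems 6(1) and 9 determine the number of evaluations of $\mu$ up to a factor $O((\Pi/\alpha)^2\log n)$. For a polynomial number of evaluations, this is precise enough to give the leading constant of the ratio.

**Corollary 10.** *Fix $c>0$, and consider randomized algorithms that evaluate $\mu$ at most $n^c$ times.*

**(1)** *For all $\Pi\le n$, their ratio is $\Omega(1+\Pi/\log n)$.*

**(2)** *If $\Pi/\ln n\to\infty$ and $\Pi\le n/\ln^3n$, their best ratio is $(1+o(1))\,\Pi/(c\ln n)$.*

*Proof.* (1) This is the usual hidden-set argument. Put $k=\lceil(c+3)\ln n\rceil$. The claim is trivial if $\Pi\le ek$. Otherwise put $\alpha=\Pi/(ek)$, and let $X$ be a uniformly random set of $k$ minimal elements. A set of size at most $\alpha k=\Pi/e$ contains $X$ with probability at most $e^{-k}$. As $(n^c+1)e^{-k}<1/2$, Lemma 7 excludes the ratio $\alpha$.

(2) We use $e^{(\Pi-1)/\alpha}\le T(\Pi,\alpha)\le e^{(\Pi-1)/(\alpha-1)}$.

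For fixed $c'\in(0,c)$, choose a rational $\alpha$ between $1+(\Pi-1)/(c'\ln n)$ and $1+\Pi/(c'\ln n)$. Theorem 6(1) attains this ratio with $O(n^{c'}\log n)$ evaluations, which is at most $n^c$ for large $n$.

For fixed $c''>c$, put $k=c''\ln n$ and $\alpha=\Pi/k$. For large $n$ we have $2\le\alpha\le\Pi/2$ and $4\Pi^3/(\alpha(\alpha-1))\le8k^2\Pi\le n$. By Theorem 9, the ratio $\alpha$ requires $Q+1\ge e^{k-1}/(28k^2)$, which exceeds $n^c+1$ for large $n$. Letting $c'$ and $c''$ tend to $c$ proves the claim. □

## 6 Special Cases

The functions in Section 5 take values exponentially close to $\mu(N)$. We now show that the ratio drops to about $\sqrt\Pi$ when this does not happen. Define

$$\gamma=\min\{\mu(N)-\mu(Y):\mu(Y)<\mu(N)\},\qquad H=1+\ln\frac{\mu(N)}{\gamma}.$$

If $\mu$ is integer-valued, then $H\le1+\ln\mu(N)$. The algorithms need not know $H$.

Both algorithms first choose a set $S$ and then complete it greedily. The cost of the completion is governed by

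$$\Lambda(S)=\sum_{j=1}^\Pi f(X_j^*\mid S).$$

**Lemma 11.** *Given $S\subseteq N$, one can find in polynomial time a feasible solution of cost at most $f(S)+H\Lambda(S)$.*

*Proof.* Start with $Z=S$. While $\mu(Z)<\mu(N)$, consider the prefixes $P$ of the chains with $\mu(P\mid Z)>0$, and add to $Z$ one that minimizes $f(P\mid S)/\mu(P\mid Z)$. At the end, return $\mathord\downarrow Z$.

In each iteration, the deficit $r=\mu(N)-\mu(Z)$ satisfies $r=\mu(X^*\mid Z)\le\sum_j\mu(X_j^*\mid Z)$. So a candidate exists, and the chosen prefix satisfies

$$f(P\mid S)\le\Lambda(S)\,\frac{\mu(P\mid Z)}{r}.$$

There are at most $n$ iterations. If there are none, the claim is clear. Otherwise let $r_0>\dots>r_k=0$ be the successive deficits. By subadditivity, the final set satisfies

$$f(Z)-f(S)\le\Lambda(S)\sum_{i=1}^k\frac{r_{i-1}-r_i}{r_{i-1}}\le\Lambda(S)\Big(1+\ln\frac{r_0}{r_{k-1}}\Big)\le H\Lambda(S).\qquad\square$$

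**Theorem 12.** *The problem (2) has a deterministic polynomial-time algorithm of ratio $3\sqrt{\Pi H}$.*

*Proof.* We run Theorem 6(3) as well, which settles the case $H>\Pi$. Assume $H\le\Pi$.

By trying all values $f(\{v\})$, we may assume that we know $\tau=\max_{v\in X^*}f(\{v\})\le\mathrm{OPT}$. The set $N'=\{v:f(\{v\})\le\tau\}$ is an ideal containing $X^*$.

Define $z\in\mathbb R_+^N$ by requiring $z(P)=f(P)$ for every prefix $P$ of every chain. A non-empty prefix with greatest element $v$ has $f(P)=f(\{v\})$. Hence $z(N')\le\Pi\tau$.

For $\lambda>0$, compute a set $S\subseteq N'$ minimizing the submodular function $f-\lambda z$ over the subsets of $N'$ [7, 14]. Replacing $S$ by $\mathord\downarrow S$ does not increase this function, so we take $S$ to be an ideal. Comparing $S$ with $\emptyset$ and with $S\cup X^*$ gives

$$f(S)\le\lambda z(S)\le\lambda\Pi\cdot\mathrm{OPT},\qquad\lambda z(X^*\setminus S)\le f(X^*\mid S)\le\mathrm{OPT}.$$

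Since $X_j^*$ and $S\cap C_j$ are prefixes of the same chain, (1) yields

$$f(X_j^*\mid S)\le f(X_j^*\mid S\cap C_j)=z(X_j^*\setminus S).$$

Thus $\Lambda(S)\le\mathrm{OPT}/\lambda$, and Lemma 11 gives the ratio $\lambda\Pi+H/\lambda$.

We try $\lambda=2^{-i}$ for $0\le i\le\lceil\log_2\Pi\rceil$. One of these values is within a factor $2$ of $\sqrt{H/\Pi}$, and for it the ratio is at most $\frac52\sqrt{\Pi H}$. □

Applying Algorithm 1 to a random sample of the chains saves a further factor $\sqrt{\ln n}$.

**Theorem 13.** *For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm returns a feasible solution of the problem (2) with expected cost at most*

$$\Big(1+\varepsilon+\varepsilon\sqrt{\frac{\Pi H}{\ln n}}\Big)\mathrm{OPT}.$$

*Proof.* Put $\varepsilon'=\min\{\varepsilon^2/4,\,1/4\}$, and draw a uniformly random permutation $\pi$ of $[\Pi]$. For every $s\in[\Pi]$, list an $(s,\,1+\varepsilon'+\varepsilon's/\ln n)$-family by Lemma 5(2). For each of its members, run Algorithm 1 on $C_{\pi(1)},\dots,C_{\pi(s)}$, and complete every set $Y_t$ by Lemma 11. Return the cheapest solution found. This takes polynomial time.

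Let $W_s=X^*_{\pi(1)}\cup\dots\cup X^*_{\pi(s)}$, with $W_0=\emptyset$. By Lemma 3, for each $s$ one of the sets $S$ that we complete satisfies

$$W_s\subseteq S,\qquad f(S)\le(1+\varepsilon'+\varepsilon's/\ln n)\,\mathrm{OPT}.$$

By (1), it also satisfies $\Lambda(S)\le\Lambda(W_s)$.

Put $\phi_i=\mathrm E[f(X^*_{\pi(i)}\mid W_{i-1})]$. These numbers sum to $\mathrm{OPT}$. By (1) and symmetry,

$$\phi_{i+1}\le\mathrm E[f(X^*_{\pi(i+1)}\mid W_{i-1})]=\phi_i,$$

so $\phi_i\le\mathrm{OPT}/i$. For $s<\Pi$ it follows that

$$\mathrm E[\Lambda(W_s)]=(\Pi-s)\,\phi_{s+1}\le\frac{\Pi-s}{s+1}\,\mathrm{OPT},$$

while $\Lambda(W_\Pi)=0$. Hence, for every $s\in[\Pi]$, the expected cost is at most

$$\Big(1+\varepsilon'+\frac{\varepsilon's}{\ln n}+H\,\frac{\Pi-s}{s+1}\Big)\mathrm{OPT}.$$

Let $\sigma=\sqrt{\Pi H\ln n/\varepsilon'}\ge1$ and take $s=\min\{\Pi,\lfloor\sigma\rfloor\}$. Each of the last two terms in the parentheses is then at most $\sqrt{\varepsilon'\Pi H/\ln n}$. The claim follows because $\varepsilon'\le\varepsilon$ and $2\sqrt{\varepsilon'}\le\varepsilon$. □

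In particular, the expected ratio is $O(\sqrt\Pi)$ when $\mu$ is integer-valued and $\mu(N)\le n^{O(1)}$. The exponent $1/2$ cannot be lowered with polynomially many oracle calls: the lower bound of [15] concerns the case $\Pi=n$ and $\mu(Y)=\min\{|Y|,k\}$. We do not prove here that the dependence on $H$ in Theorems 12 and 13 is optimal.
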